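# Weighted completion time with a fixed set of weights: strong NP-hardness on uniform machines and ETH-tight exponents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Total completion time can be minimized in polynomial time on identical machines, on uniform machines, and under eligibility constraints. We determine what happens when job weights are drawn from a fixed finite set $W$ of at least two positive integers. On uniform machines the problem is strongly NP-hard for every such set, including $\{1,2\}$. The same holds on identical machines whose eligibility sets form a chain. Now scale $W$ to have greatest common divisor 1, let $b=\max W$, and allow at most $\kappa$ distinct speeds and no eligibility constraints. An instance with $n$ jobs can then be solved with $n^{O(\kappa b)}$ operations. Under the Exponential Time Hypothesis, this exponent is optimal up to an absolute constant factor for all $W$ and $\kappa$, except when $\kappa=1$ and $W=\{1,b\}$, which is an assignment problem. The lower bounds are obtained by prescribing a dual solution of a linear programming relaxation.

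*Keywords:* Scheduling, Linear programming, Computational complexity

## 1. Introduction

Suppose that $n$ jobs, all available at time 0, must be processed without interruption on $m$ parallel machines, where $m$ is part of the input. Job $j$ has size $p_j>0$ and weight $w_j>0$, and takes $p_j/s$ time units on a machine of speed $s$. Minimizing the weighted sum of the completion times $C_j$ is the problem $Q||\sum w_jC_j$, or $P||\sum w_jC_j$ if the speeds are equal. With equal weights, the Shortest Processing Time rule is optimal on identical machines [6], and an assignment problem handles speeds and eligibility constraints [3,10]. With arbitrary weights, two identical machines already give an NP-hard problem [3].

Cho, Shmoys and Henderson [5] explain the equal-weight case by linear programming (LP). They exchange weights with sizes, and then treat identical machines, uniform machines and eligibility constraints in turn. We ask how much of this tractability survives when there are a few priority levels, for example when urgent jobs count twice.

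Throughout, $W$ is a fixed set of at least two positive integers with greatest common divisor 1 and largest element $b$. We prove the following for weights in $W$.

- $Q||\sum w_jC_j$ is strongly NP-hard for every $W$ (Theorem 3.5). So is the identical-machine problem with eligibility sets that are totally ordered by inclusion (Theorem 4.2).
- With at most $\kappa$ distinct speeds and no eligibility constraints, the best exponent of a polynomial-time algorithm is $\Theta(\kappa b)$ under the Exponential Time Hypothesis (ETH). The only exceptions are $\kappa=1$ and $W=\{1,b\}$, where $O(n^4)$ operations suffice (Theorem 3.6).

On identical machines, therefore, the weights $\{1,b\}$ are easy for all $b$, while under ETH the exponent for $\{b-1,b\}$ grows linearly with $b$.

We know of no earlier hardness result for bounded weights on identical or uniform machines. The closest positive result is due to Knop and Koutecký [12], who prove fixed-parameter tractability when the largest weight, the largest size and the number of machine kinds are all parameters. Corollary 4.1 shows that neither of the first two can be dropped unless FPT = W[1]. Bringmann, Hermelin, Koana and Shabtay [2] give fast algorithms for small weights when $m$ is fixed. The known lower bounds in terms of $m$ [1,12] use unbounded weights, and those of Koutecký and Zink [13] for this objective concern unrelated machines. Elffers and de Weerdt [8] found a similar contrast between unit and non-unit sizes in a single-machine problem with release dates and deadlines.

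Our proofs reverse the usual use of LP duality. We first choose a dual solution for an arc-flow formulation of the kind studied in [14], and then choose the jobs so that complementary slackness becomes a hard condition to satisfy. That condition is a structured case of Sahni's flow problem with homologous arcs [15]. The lower bounds are the main contribution; the matching algorithms use standard methods.

Section 2 develops the duality argument. Section 3 treats identical and uniform machines, and Section 4 turns to parameterized complexity and eligibility constraints.

## 2. Insights from linear programming duality

Since weights are positive, we consider only schedules without idle time. A machine of speed $s$ that processes its jobs in index order contributes $s^{-1}\sum_{j\le j'}p_jw_{j'}$ to the objective. This sum is unchanged if we exchange $p_j$ with $w_j$ for all $j$ and reverse the order. This is the folklore *weight–processing time flip* [5,9]. It does not alter the assignment to machines, so it also respects eligibility.

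From now on we work with flipped inputs: **sizes lie in $W$ and weights are arbitrary**. Size $b$ is *long* and all other sizes are *short*. The *load* of a machine is the total size of its jobs.

Group the machines into classes $i=0,\dots,\kappa-1$, where class $i$ needs time $\theta_i$ per unit of work. A job that follows $x$ units of work on a machine of class $i$ is said to start at *position* $x$ and at *point* $t=\kappa x+i$. If its size is $p$, it completes at time
$$\tau_p(t)=\theta_i(x+p).$$
We draw this job as an arc from $t$ to $t+\kappa p$, so that a machine of class $i$ is a path starting at point $i$.

The dual of this flow formulation has a potential for each point. Given any functions $V_i$ with $V_i(0)=0$, define prices and reduced costs by
$$\pi_p(t)=V_i(x+p)-V_i(x),\qquad R_j(t)=w_j\tau_{p_j}(t)-\pi_{p_j}(t).$$
Prices telescope along each machine. If job $j$ starts at point $t_j$, then
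$$\sum_j w_jC_j=\sum_jR_j(t_j)+\sum_{\text{machines}}V_{\text{class}}(\text{load}).\tag{1}$$

We use the weight $w_j$ to control where $R_j$ is minimized. Suppose that, on a finite range of points starting at 0, the function $\tau_p$ is strictly increasing and the *slopes*
$$\mu_p(s)=\frac{\pi_p(s+1)-\pi_p(s)}{\tau_p(s+1)-\tau_p(s)}$$
are positive.

**Definition 2.1.** An *inversion* for size $p$ is a pair $s<s'$ with $\mu_p(s)\le\mu_p(s')$. It *straddles* $t$ if $s<t\le s'$. A *window* is a set $\{t,t'\}$ with $t\le t'$. It is *supported* for size $p$ if no inversion straddles $t$ or $t'$, and $\mu_p$ is strictly increasing on $t,\dots,t'-1$.

**Lemma 2.2.** *If a window is supported for size $p_j$, then for some $w_j>0$ it is exactly the set of minimizers of $R_j$.*

**Proof.** Write $p=p_j$. The difference $R_j(s+1)-R_j(s)$ has the sign of $w_j-\mu_p(s)$. If $t=t'$, take $w_j$ midway between the smallest slope before $t$ and the largest slope from $t$ on. For $t=0$, take the largest slope plus one.

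If $t<t'$, choose $w_j$ so that $R_j(t)=R_j(t')$. Then $w_j$ is a weighted average of $\mu_p(t),\dots,\mu_p(t'-1)$. It lies below all earlier slopes and above all later ones, so points outside $[t,t']$ are strictly worse. The slopes increase between $t$ and $t'$, so $R_j$ first rises and then falls there, and any intermediate point is also strictly worse. □

A window can skip the points between its ends. This is the source of hardness in the next section.

## 3. Complexity with a fixed set of weights

### 3.1. From tied networks to schedules

**Definition 3.1.** A *link* has a size $p\in W$, integer ends $t<t'$, and integer bounds $[l,u]$ with either $l\le0\le u$ or $l=u$. It consists of the arcs $(s,s+\kappa p)$ for $t\le s<t'$, all of which must carry the same integer flow in $[l,u]$. Negative flow is allowed. A *tied network* is a finite set of links such that

- long links have $t'=t+1$ and distinct left ends;
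- short links have $t'\le t+\kappa+1$, and their left ends are at least $5\kappa b$ apart.

The network is *feasible* if the flows can be chosen so that flow is conserved at every node.

**Lemma 3.2.** *Consider a tied network whose nodes lie in an interval of length $L$ and whose bounds have absolute value at most $B$. In time polynomial in $\kappa,b,L,B$, one can construct a scheduling instance with sizes in $W$ and at most $\kappa$ speeds, together with a threshold, such that the optimum is at most the threshold if and only if the network is feasible. The weights and speeds are integers of magnitude $(\kappa bLB)^{O(b)}$.*

**Proof.** We may assume that some bound is nonzero. Increase $L$ by $12\kappa b$, and set
$$X=24\kappa b^2L,\qquad T=X+L+b^2,\qquad Z=[\kappa X,\kappa X+L).$$
Translate the network so that it lies in $Z$, at distance at least $5\kappa b$ from both ends.

*Step 1: jobs and windows.* We first build a reference schedule. For each link, place $\max(u,0)$ jobs of its size at point $t$ and $\max(-l,0)$ at point $t'$, each on its own machine of the corresponding class. Give these jobs the window $\{t,t'\}$ if $l\le0\le u$, the window $\{t'\}$ if $l=u>0$, and the window $\{t\}$ if $l=u<0$.

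Since $\gcd W=1$, every residue modulo $b$ is a sum of at most $b-1$ short sizes. Hence any stretch of length at least $b^2$ can be filled with at most $b-1$ short jobs and some long jobs. Fill each machine to load $T$ in this way, putting the short *fillers* at its very beginning and very end. They then start outside $Z$. The window of each filler consists of its own starting point. Let $m$ be the number of machines and $Y=mT$ the total work.

Call a schedule *tight* if all loads equal $T$ and every job starts in its window. We claim that a tight schedule exists if and only if the network is feasible.

Choose a point from each window. Because the job arcs form an acyclic graph, they decompose into a tight schedule exactly when every point has the same net inflow as in the reference schedule. For a given link, the net number $f$ of its jobs moved from $t$ to $t'$ can be any integer in $[l,u]$. Let $\chi_s$ be the unit vector of point $s$, and let $\sigma$ be the shift $\chi_s\mapsto\chi_{s+1}$. The link changes the vector of net inflows by
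$$f\big[(\chi_{t'+\kappa p}-\chi_{t'})-(\chi_{t+\kappa p}-\chi_t)\big]=(\sigma-1)\sum_{s=t}^{t'-1}f\,(\chi_{s+\kappa p}-\chi_s).$$
The map $\sigma-1$ is injective on finitely supported vectors. The total change is therefore zero exactly when the values $f$ satisfy flow conservation in the tied network. This proves the claim.

*Step 2: potentials.* Define a decreasing integer sequence $g$ backwards from $g(\kappa(Y+b+1))=1$. For $t=\kappa x+i$, let $\gamma_t=(x+b)/(x+1)$ if $i=\kappa-2$, and $\gamma_t=1$ otherwise. Set
$$g(t)=\begin{cases}g(t+1)+c,&t\in Z,\\ 1+\lfloor\gamma_t\,g(t+1)\rfloor,&t\notin Z,\end{cases}\qquad\text{where }\Delta=g(\kappa X+L),\quad c=2\kappa\Delta.$$
On $Z$ we have $g\le3\kappa L\Delta$.

The points strictly between the ends of a link are its *holes*. A link has at most $\kappa$ holes. Obtain a sequence $e$ from $g$ as follows: for each link, of size $a$ say, and each of its holes $h$, subtract $ac+\Delta$ at the points $h-\kappa,\dots,h-1$. At most $\kappa bc$ is subtracted at any point, and $g\ge4\kappa bc$ at the points concerned. Thus $e$ is a positive integer sequence.

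Let $U(0)=U(1)=0$ and $U(y+2)-2U(y+1)+U(y)=e(\kappa y+\kappa-1)$. For a small $\varepsilon>0$, put
$$\theta_i=1+\varepsilon i,\qquad V_i(x)=U(x)+\varepsilon\sum_{0\le\ell<i}\ \sum_{0\le y<x}(y+1)\,e(\kappa y+\ell).$$
Only the points up to $\kappa(Y+1)$ matter. For small $\varepsilon$, each $\tau_p$ is strictly increasing on them. Substituting into the definition of the slope at $t=\kappa x+i$ gives
$$\mu^0_p(t):=\lim_{\varepsilon\to0}\mu_p(t)=\sum_{y=x}^{x+p-1}\rho\; e(\kappa y+i),\qquad \rho=\begin{cases}\dfrac{y+1}{x+p},&i<\kappa-1,\\[4pt] 1,&i=\kappa-1.\end{cases}\tag{2}$$
Each factor $\rho$ lies in $[(y+1)/(y+b),\,1]$. Replacing $\rho$ by 1 therefore changes a term indexed in $Z$ by at most $(b/X)\,3\kappa L\Delta=\Delta/(8b)$. It changes a sum with all indices in $Z$ by at most $\Delta/8$.

*Step 3: every window is supported.* We verify this for the limit slopes (2). Let $\bar\mu_p$ be the sum (2) with $g$ in place of $e$.

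The sequence $\bar\mu_p$ is strictly decreasing, term by term. Indeed, $g$ decreases, and in passing from $t$ to $t+1$ a factor $\rho$ can grow only if $i=\kappa-2$. For a term outside $Z$, the factor $\gamma$ compensates for this growth. For a term inside $Z$, the drop $c$ exceeds the error $\Delta/(8b)$.

A hole $h$ affects $\mu_p^0(s)$ only for $h-\kappa p\le s<h$, and then through exactly one term. By the spacing of the short links,
$$\bar\mu_p-\kappa bc\le\mu^0_p\le\bar\mu_p.$$
Consequently, in any inversion $s<s'$, the slope at $s$ is affected by a hole. For such an $s$,
$$\bar\mu_p(s)-\bar\mu_p(s+2\kappa b)\ge2\kappa bc-\Delta/4>\kappa bc,$$
so $s'<s+2\kappa b$. Every inversion thus lies in the *neighborhood* $[t-\kappa b,\,t+3\kappa b]$ of a single short link with left end $t$. These neighborhoods are disjoint subsets of $Z$. In particular, the windows of the short fillers are supported.

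Within the neighborhood of a link of size $a$, formula (2) gives
$$\mu_p^0(s-1)-\mu_p^0(s)=pc+(ac+\Delta)\big([s+\kappa p\text{ is a hole}]-[s\text{ is a hole}]\big)+\eta,\tag{3}$$
where $|\eta|\le\Delta/4$ and brackets denote indicators. For $p=b$ this is at least $c-5\Delta/4>0$. Size $b$ therefore has no inversions, and the windows of all long jobs are supported.

Now take $p=a$. The points $s$ and $s+\kappa a$ cannot both be holes. By (3), the slope rises by between $3\Delta/4$ and $5\Delta/4$ at each hole, and falls by at least $c-\Delta/4$ at every other point. The total rise is at most $5\kappa\Delta/4<c-\Delta/4$. So the slopes increase on $t,\dots,t'-1$, and no inversion straddles $t$ or $t'$. The windows of this link's jobs are supported as well.

*Step 4: weights and threshold.* All inequalities in Step 3 are strict, so they persist for small $\varepsilon$. Choose the weights by Lemma 2.2, and let
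$$K=\sum_j\min_tR_j(t)+\sum_{\text{machines}}V_{\text{class}}(T).$$
The function $U$ is integer-valued and strictly convex, and the loads sum to $mT$. For small $\varepsilon$, the last sum in (1) thus exceeds the last sum in $K$ by at least $1/2$ unless all loads equal $T$. By (1), every schedule costs at least $K$, with equality exactly for tight schedules.

It remains to bound the numbers. The product of all $\gamma_t$ is at most $(Y+2b)^b$, so $g=Y^{O(b)}$. The limit slopes have denominators at most $Y+b$. We may therefore take $1/\varepsilon$ to be an integer of magnitude $Y^{O(b)}$. Each weight is then a ratio of integers of magnitude $Y^{O(b)}$, and for each $j$ the values of $R_j$ have a common denominator of that magnitude.

It follows that a schedule that is not tight costs at least $K+\zeta$, where $1/\zeta=Y^{O(b)}$. All costs are $Y^{O(b)}$. Multiply the weights and the speeds $1/\theta_i$ by a common factor, which leaves costs unchanged, and round them up to integers. A factor of magnitude $Y^{O(b)}$ ensures that every cost changes by less than $\zeta/3$. Any threshold between $K+\zeta/3$ and $K+2\zeta/3$ now works. □

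### 3.2. From equations to tied networks

We reduce from systems
$$A\beta=d,\qquad\beta\in\{0,1\}^N,\tag{4}$$
where $A\in\{0,\dots,M\}^{k\times N}$ and $d\in\{0,\dots,NM\}^k$. The aim is to handle $k=\Omega(\kappa b)$ rows.

A *register program* with modulus $q\ge2$ acts on a row of integer registers, initially zero. It is a fixed sequence of instructions of three kinds:

- move an integer amount, chosen within given bounds, from a register to the next one;
- test that a register is zero;
- test that a register is divisible by $q$.

The program *succeeds* if some choice of amounts passes all tests and leaves all registers zero.

**Lemma 3.3.** *For each $q\ge2$ there is a register program with $k+2$ registers and $O(kNM)$ instructions that succeeds if and only if (4) is solvable. All values are $O(qNM)$ in absolute value, and all bounds satisfy $l\le0\le u$ or $l=u<0$.*

**Proof.** Call the registers $z_0,\dots,z_{k+1}$, and let $\varphi_r$ be the net amount moved so far from $z_r$ to $z_{r+1}$. Then $z_0=-\varphi_0$, $z_{k+1}=\varphi_k$, and $z_r=\varphi_{r-1}-\varphi_r$ for $1\le r\le k$.

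For each column $v$, add an amount $\beta_v\in[0,1]$ to $\varphi_0$. Then perform the following two steps in each round $\ell=1,\dots,M$.

1. Add an amount in $[0,1]$ to each of $\varphi_1,\dots,\varphi_k$. Test $z_1,\dots,z_k$ for divisibility.
2. For $r=1,\dots,k$, add to $\varphi_r$ an amount in $[0,q-1]$ if $\ell\le A_{rv}$, and in $[-1,0]$ otherwise. Test $z_2,\dots,z_{k+1}$ for divisibility.

Before each round, $\varphi_1,\dots,\varphi_k$ are multiples of $q$. The tests in step 1 make them all congruent to $\beta_v$, so each amount equals $\beta_v$. The tests in step 2 make them multiples of $q$ again, so the amounts are $(q-1)\beta_v$ or $-\beta_v$, respectively. Over all rounds, $\varphi_r$ grows by $qA_{rv}\beta_v$. Finish the column by adding an amount in $[-1,0]$ to $\varphi_0$ and testing $z_0=0$.

After the last column, add exactly $-qd_r$ to $\varphi_r$ for $r=1,\dots,k$. All registers end at zero if and only if $A\beta=d$. □

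Call the pair $(W,\kappa)$ *exceptional* if $\kappa=1$ and $W=\{1,b\}$.

**Lemma 3.4.** *Suppose that $(W,\kappa)$ is not exceptional, $\kappa b\ge24$ and $k\le\kappa b/8$. Then there is a tied network that is feasible if and only if (4) is solvable. Its parameters $L$ and $B$ are bounded by a fixed polynomial in $\kappa,b,N,M$. So is the time to construct it, after preprocessing that depends only on $W$.*

**Proof.** Node $\kappa x+i$ belongs to *layer* $i$, and within that layer to *wire* $x\bmod b$. Over a finite range of positions, join consecutive nodes of each wire by long links with bounds $[-B,B]$. The flow along a wire is its current *content*. Conservation forces every wire to begin and end empty. We take $B$ to be a sufficiently large constant multiple of $NM$, so that it does not restrict the intended runs below.

Let $H$ be the graph on $\mathbb Z_b$ in which two residues are adjacent if they differ by a short size. It is a connected Cayley graph of an abelian group. Every such graph with at least three vertices has a Hamiltonian cycle (see [4]).

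We build the network from a sequence of instructions. Each receives its own block of $7b$ positions and starts within the first $b$ of them, which gives the spacing required in Definition 3.1. Two instructions are always available.

- A *transfer* moves an amount in $[l,u]$ between two wires adjacent in $H$. It may act on an interval of layers, and then moves the same amount in each. It is a single short link, with the bounds negated if the arcs point the other way.
- A *test* requires a wire to be empty. It is obtained by deleting one long link.

*Case 1: $\kappa\ge2$ and $b\ge3$.* Let $\omega_0,\dots,\omega_{b-1}$ be a Hamiltonian path of $H$. In each layer, let *counter* $r$ be the net amount moved from $\omega_{r-1}$ to $\omega_r$, and regard counters $0$ and $b$ as zero. Wire $\omega_r$ is empty exactly when counters $r$ and $r+1$ agree. Assign each row of (4) its own counter $r\in\{2,\dots,b-1\}$ in a layer $i\ge1$. There are $(\kappa-1)(b-2)\ge\kappa b/6$ such counters.

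For column $v$, add an amount $\beta_v\in[0,1]$ to counter 1 of layer 0. Then treat $r=2,\dots,b-1$ in turn. When we reach $r$, counters $1,\dots,r-1$ of layer 0 equal $\beta_v$ and its other counters are zero. We use two routines.

- Raise$(i)$ adds an amount in $[0,1]$ to counter $r$ of layers $0,\dots,i$, and tests wire $\omega_{r-1}$ of layer 0. The amount must be $\beta_v$.
- Lower$(i)$, applied after a raise, adds an amount in $[-1,0]$ to counter $r$ of layers $0,\dots,i$, and tests wire $\omega_r$ of layer 0. The amount must be $-\beta_v$.

Raise$(i)$ followed by Lower$(i-1)$ adds $\beta_v$ to counter $r$ of layer $i$ and changes nothing else. For each $i$, repeat this as often as the corresponding entry of $A$ prescribes. Then apply Raise$(0)$ and pass to $r+1$.

At the end of the column, add an amount in $[-1,0]$ to each of counters $1,\dots,b-1$ of layer 0, and test all wires of that layer. After the last column, subtract the right-hand side of each row from its counter. All wires end empty if and only if $A\beta=d$.

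*Case 2: $b=2$.* Each layer has a single counter. Assign the rows to layers $2,\dots,\kappa-1$, which is possible since $\kappa\ge12$ and $k\le\kappa/4$. For column $v$, add an amount $-\beta_v\in[-1,0]$ to layer 0.

To add $\beta_v$ to layer $i$, first add an amount in $[0,1]$ to layers $0,\dots,i$ and test layer 0. Then add an amount in $[-1,0]$ to layers $0,\dots,i-1$ and test layer 1. The amounts must be $\beta_v$ and $-\beta_v$. Repeat this as prescribed by $A$. End the column by adding an amount in $[0,1]$ to layer 0 and testing it. Finally, subtract $d$ as in Case 1.

*Case 3: $\kappa=1$.* Here $W$ contains a size $a$ with $2\le a<b$, and this provides a third instruction. Take a link of size $a$ with ends $t\equiv0\pmod b$ and $t+2$, and with bounds $[-B,B]$. Delete the long links leaving $t$ and $t+1$. Since $a\ge2$, neither arc of the link enters $t$ or $t+1$. This *comparison* therefore requires wires 0 and 1 to have equal contents, and moves those contents to wires $a$ and $a+1$.

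We simulate the program of Lemma 3.3 with $q=2$. Its registers occupy consecutive wires of a Hamiltonian cycle of $H$, and the other wires are empty. Moves and zero tests are immediate. A register can be shifted to an adjacent unoccupied wire by a transfer with bounds $[-B,B]$ followed by a test. With $O(b^2)$ shifts we can reach any placement of the registers with the same cyclic order.

Deleting the wires $0,1,a,a+1$ from the cycle leaves a path with at least $(b-4)/4\ge k+1$ wires. The wires outside this path form a second path $F$, which contains all the deleted wires. To test that a register is even, shift it to wire 0, shift the other registers outside $F$, and proceed as follows.

1. Perform a transfer with bounds $[-B,B]$ on each edge of $F$. Test all wires of $F$ except 0 and 1.
2. Perform a comparison.
3. Perform such transfers again, and test all wires of $F$ except 0.

Steps 1 and 2 can be passed exactly when the content splits into two equal integers. Step 3 returns the whole content to wire 0. Shifting the registers back completes the test. □

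### 3.3. The classification

By the flip, the following statements hold both for weights in $W$ and for sizes in $W$.

**Theorem 3.5.** *For every fixed set $W$ of at least two positive integers, $Q\,|\,w_j\in W\,|\sum w_jC_j$ is strongly NP-hard.*

**Proof.** Scale $W$ so that $\gcd W=1$. The NP-complete problem Exact Cover is the case of (4) with $M=1$ and $d=\mathbf 1$. Apply Lemmas 3.4 and 3.2 with $\kappa=\max(12,4k)$. As $b$ is fixed, all numbers in the instance are polynomially bounded. □

**Theorem 3.6.** *Let $|W|\ge2$, $\gcd W=1$ and $b=\max W$. Consider $Q\,|\,w_j\in W\,|\sum w_jC_j$ with at most $\kappa$ distinct speeds.*

*(a) The problem can be solved with $n^{O(\kappa b)}$ arithmetic operations.*

*(b) If $(W,\kappa)$ is exceptional, $O(n^4)$ operations suffice.*

*(c) Under ETH there is an absolute constant $\delta>0$ with the following property. For every non-exceptional pair with $\kappa b\ge1/\delta$, no algorithm solves all instances $I$ in time $O(|I|^{\delta\kappa b})$, where $|I|$ is the encoding length.*

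**Proof.** We may assume $m\le n$, since only the $n$ fastest machines are needed.

(a) By an exchange argument, jobs of equal size may be assumed to complete in nonincreasing order of weight. We add jobs in order of completion by dynamic programming. A state records how many jobs of each size have been used and the latest completion time $\tau$. For each class $i$, it also records how many machines have each integer load in $[\tau/\theta_i-b,\ \tau/\theta_i]$. Machines with smaller loads can receive no further job.

A transition appends the heaviest unused job of some size to a machine on which it completes no earlier than $\tau$. There are at most $(\kappa nb+1)(n+1)^{b+\kappa(b+1)}$ states, each with at most $\kappa b(b+1)$ transitions.

(b) Take an optimal schedule with integer start times in which the long jobs start in nonincreasing order of weight. At most $m$ jobs run at once, so the $(j+m)$th long job starts no earlier than the $j$th one completes. Without changing any start time, we can thus put the $j$th long job on machine $j\bmod m$ and put the unit jobs in the remaining slots. Fix this assignment of the long jobs.

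By Smith's rule [17], the optimal cost of a machine is $\sum w_jp_j$ plus $\min(w_jp_{j'},w_{j'}p_j)$ for each pair of its jobs. Accordingly, charge
$$\ell w_j+\sum_{j'\text{ long on machine }i}\min(bw_j,w_{j'})$$
for making $j$ the $\ell$th unit job on machine $i$. An optimal assignment of unit jobs to pairs $(i,\ell)$ fills each machine from $\ell=1$ on, in nonincreasing order of weight. Its value is therefore the optimal scheduling cost, up to a constant due to the long jobs. This assignment problem has size at most $n\times n^2$ and takes $O(n^4)$ operations.

(c) We use the sparsification lemma [11] and the linear-size reduction to one-in-three satisfiability [16]. Together with ETH, they give a constant $\alpha>0$ such that 0–1 systems $A'\beta=\mathbf 1$ with $\nu$ rows, each containing at most three ones, cannot be solved in time $O(2^{\alpha\nu})$.

Let $k=\lfloor\kappa b/8\rfloor$, which is at least $\kappa b/16$ when $\kappa b\ge24$. Split the rows evenly into $k$ groups, and read each group as the digits of one equation in base 4. No carries occur. We obtain an equivalent system (4) with $N\le3\nu$ and $M\le4^{\lceil\nu/k\rceil}$.

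Lemmas 3.4 and 3.2 turn it into a scheduling instance in time $O((\nu M)^{c_0})$. Here $c_0$ is absolute, and only the hidden factor depends on $W$ and $\kappa$. An algorithm with exponent $\delta\kappa b\ge1$ would thus solve the original system in time $\mathrm{poly}(\nu)\,2^{32c_0\delta\nu}$. Any $\delta<\min\{1/24,\ \alpha/(32c_0)\}$ gives a contradiction. □

## 4. Extensions

### 4.1. The largest weight as a parameter

Makespan minimization on uniform machines is fixed-parameter tractable in the largest job size [12]. Weighted completion time behaves differently, already on identical machines.

**Corollary 4.1.** *$P||\sum w_jC_j$ with integer data is W[1]-hard when parameterized by the largest weight, and also when parameterized by the largest size.*

**Proof.** We use a standard encoding of the W[1]-hard problem Multicolored Clique [7]. Let the vertices be $1,\dots,\nu$, with $\ell$ colors. Introduce a 0–1 variable for each vertex and each edge. Add equations that select one vertex of each color and one edge for each pair of colors.

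For each ordered pair of colors, add one more equation with right-hand side $\nu$. In it, a vertex $v$ of the first color has coefficient $v$. An edge between the two colors whose endpoint of the first color is $v$ has coefficient $\nu-v$.

The solutions correspond to multicolored cliques, and the system has $k=O(\ell^2)$ rows and $M=\nu$. Apply Lemmas 3.4 and 3.2 with $\kappa=1$, $b=8k+24$ and $W=\{b-1,b\}$. □

### 4.2. Eligibility constraints

Now let all machines have unit speed, and let job $j$ be restricted to a set $\mathcal M_j$ of machines. Nested sets with equal weights are studied in [5, Section 4.2]. We show that even a chain of eligibility sets can take over the role of the speeds.

**Theorem 4.2.** *For any two fixed distinct positive integers $a$ and $b$, the problem $P\,|\,\mathcal M_j,\ w_j\in\{a,b\}\,|\sum w_jC_j$ is strongly NP-hard, even if the sets $\mathcal M_j$ are totally ordered by inclusion.*

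**Proof.** After flipping and scaling, the sizes are coprime integers $a<b$. Take an Exact Cover instance and its program from Lemma 3.3 with $q=b$. We use $\kappa=2k+4$ classes of machines. A job of *grade* $i$ is eligible for the classes $i,\dots,\kappa-1$.

*Gates and cuts.* A *gate* $(i,p,[l,u])$ moves $pf$ units of work from class $i$ to class $i+1$, for an integer $f\in[l,u]$. A *cut* of class $i$ requires the net work received by that class so far to be zero. We let class $2r$ hold $az_r$ and use class $2r+1$ as a buffer. With $B$ polynomially large, the instructions translate as follows.

- A move from $z_r$ to $z_{r+1}$ becomes the gates $(2r,a,[l,u])$ and $(2r+1,a,[-B,B])$, followed by a cut of class $2r+1$.
- A zero test becomes a cut of class $2r$.
- A divisibility test becomes a gate $(2r,b,[-B,B])$, a cut of class $2r$, another such gate, and a cut of class $2r+1$. This can be passed exactly when $b$ divides $az_r$, that is, when $b$ divides $z_r$.

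The program succeeds if and only if all cuts can be passed with every class ending at zero. This remains true if the bounds of the gates of size $b$ are relaxed.

*Jobs.* Let $G$ be the number of gates and cuts. Place the $v$th of them at time $x_v=b^2+10bv$, and set $T=x_{G+1}+b^2$. Write *slot* $x$ for the interval $[x,x+1)$. A gate of size $p$ occupies $p$ slots from its time on.

The cuts of each class divide the slots $b^2,\dots,x_{G+1}-1$ into *segments*. Within each segment, join slots $x$ and $x+b$ by an arc. Also join $x$ and $x+a$ if no gate occupies any of the slots $x,\dots,x+a$. Every segment contains $3b$ consecutive slots free of gates, and $\gcd(a,b)=1$, so its arcs form a connected graph.

Build a reference schedule as in Lemma 3.2, with each of the following jobs on its own machine. Windows now refer to start times.

- For an arc $(x,x+p)$ of class $i$, place $bGB$ jobs of size $p$ at time $x$ and as many at time $x+1$, all in class $i$. They have grade $i$ and window $\{x,x+1\}$.
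- For a gate $(i,p,[l,u])$ at time $x$, place $\max(u,0)$ jobs of size $p$ in class $i$ and $-l$ in class $i+1$, all at time $x$. They have grade $i$ and window $\{x\}$.

Fill all machines to load $T$ as before. The grade of a filler is its class, and its window consists of its start time. Again let $Y=mT$.

*Weights.* Call a gate *open* if $l\le0\le u$. Let $D_i(x)$ count the slots before time $x$ that are not occupied by an open gate out of class $i$. Let $U(0)=U(1)=0$ and $U(y+2)-2U(y+1)+U(y)=4\kappa(Y+b+1-y)$. Set
$$V_i=U-\sum_{\ell<i}D_\ell.$$
Gates occupy disjoint slots, so the subtracted function has increments $i$ or $i-1$. Within one class, the slope for size $p$ between start times $x$ and $x+1$ therefore differs by at most 1 from $\sum_{y=x}^{x+p-1}4\kappa(Y+b+1-y)$. These slopes are positive integers that drop by at least 2 per step. As in Lemma 2.2, each job has an integer weight for which its window is exactly the set of minimizers of $R_j$ within the class of its grade.

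Moving a job at time $x$ from class $i$ to class $i+1$ raises $R_j$ by $D_i(x+p)-D_i(x)$. This is nonnegative, and it is zero exactly when the job lies within an open gate out of class $i$.

If the loads are not all $T$, then $\sum U(\text{load})$ exceeds $mU(T)$ by at least $2\kappa\sum|\text{load}-T|$. The terms $D_\ell$ offset at most $\kappa\sum|\text{load}-T|$ of this. Define $K$ as in Lemma 3.2, minimizing each $R_j$ over the eligible classes. By (1), every schedule costs at least $K$. Equality holds exactly when all loads equal $T$, every job starts in its window, and every job runs in the class of its grade, except that a job within an open gate out of that class may run one class higher.

*Correctness.* In such a schedule, each slot of each class is covered as often as in the reference schedule. Moving a job between times $x$ and $x+1$ shifts one unit of work between slots $x$ and $x+p$ of the same segment. Hence the net work that each segment receives through gates is zero.

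A gate of size $a$ contains only its own jobs, so its bounds are respected. In particular, if it is not open, all its jobs must move down to the class of their grade. A gate of size $b$ contains no short job. It may contain other long jobs, which only relaxes its bounds. Thus the program succeeds.

Conversely, a successful run prescribes gate amounts whose net work in every segment is zero. Route the resulting surpluses along a spanning tree of each segment. No arc needs more than $bGB$ units. Every slot of every class is then covered as in the reference schedule, so the jobs of each class decompose into machines of load $T$. This schedule costs $K$. All numbers are polynomially bounded. □
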